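# The Price of an Unknown Hyperparameter in Robust Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many extra seeds make up for not knowing the hyperparameter in hyperparametric influence maximization. Our benchmark is the worst-case spread of a clairvoyant planner, who is told the $d$-dimensional hyperparameter before choosing $k$ seeds. It is at least the usual max-min optimum.

Under the Linear Threshold model with a smooth log-convex link, such as the exponential, one set of at most $k+(d+1)\lceil\log_2(2/\epsilon)\rceil$ seeds secures a $1-1/e-\epsilon$ fraction of this benchmark for every hyperparameter value. We find it in randomized polynomial time, with polynomial dependence on $d$. At least $d+1$ seeds can be necessary even when $k=1$.

With the logistic or probit link, the price is multiplicative. For a fixed hyperparameter space and subcritical networks with general edge features, a constant fraction of the benchmark takes $\Theta(k\log^{d/2}(2n/k))$ seeds in the worst case, under both Independent Cascade and Linear Threshold.

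## 1 Introduction

Influence maximization (IM) asks for $k$ seed nodes from which a diffusion reaches as much of a network as possible (Kempe, Kleinberg, and Tardos 2003). Its two standard models, Independent Cascade (IC) and Linear Threshold (LT), need a weight on every edge, and these weights are seldom known. A *hyperparametric* model derives them from edge features through a link function and a single vector $\theta\in[-B,B]^d$. Kalimeris, Kaplun, and Singer (2019) studied how to maximize the worst-case spread over $\theta$. Saha et al. (2024) carried the problem over to evolving networks and named the LT model as a direction for future work.

Both works pay for the uncertainty in two ways. First, their guarantees require roughly $(Bdmn/\epsilon)^d$ sampled values of $\theta$ on a network with $n$ nodes and $m$ edges. Second, to obtain a single seed set they take a union of many sets of size $k$, which multiplies the budget by a factor of order at least $d\log n$. This larger set is then compared only with the best $k$ seeds chosen without knowledge of $\theta$.

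A planner who can afford more seeds would want to know whether they can substitute for the missing knowledge. We therefore ask: *how many seeds does a planner who does not know $\theta$ need in order to match the guarantee of one who is told $\theta$ and then picks $k$ seeds?*

The answer depends on the curvature of the link. Under LT with a smooth log-convex link, $O(d)$ extra seeds suffice for any fixed ratio below $1-1/e$. Our algorithm, **S**addle **P**oint **A**nd **R**ounding by **E**xponents (**SPARE**), finds them without discretizing the hyperparameter space, so it avoids both costs above. With the logistic link, no overhead that is independent of $n$ suffices, even on forests.

**Potential Application Scenarios.** The exponential link describes features that act multiplicatively, as when a shared language scales a person's influence by an unknown factor. Such models can have many features. For $d=16$, the dimension used on Weibo data by Saha et al., our LT bound says that 68 extra seeds secure more than half of the clairvoyant guarantee, whatever the network size and budget.

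**Organization & Contributions.** We state the problem in §3 and prove three results.

- Even with the exponential link and $k=1$, a constant ratio can require $d+1$ seeds (Theorem 1, §3.3).
- Under LT with a smooth log-convex link, SPARE attains ratio $1-1/e-\epsilon$ with $(d+1)\lceil\log_2(2/\epsilon)\rceil$ extra seeds (Theorem 2, §4). For fixed $\epsilon$ it needs no extra seeds once $k$ exceeds a constant multiple of $d$ (Corollary 1).
- Fix $d$ and $B$, and suppose the weights entering each node sum to at most a constant below 1. Then for every smooth link, under IC or LT, some set of $O(k\log^{d/2}(2n/k))$ seeds attains ratio $1-\epsilon$. This is tight for the logistic and probit links (Theorem 3, §5).

Our results are theoretical and apply to one network snapshot at a time.

## 2 Related Work

**Influence Maximization.** Kempe, Kleinberg, and Tardos (2003) gave the live-edge descriptions of IC and LT. Borgs et al. (2014) introduced reverse reachable sets, on which fast static and incremental algorithms are built (Peng 2021; Zhang 2026). The expression of the LT spread as a sum over paths appears in Chen, Yuan, and Zhang (2010) and Goyal, Lu, and Lakshmanan (2011).

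**Robust IM.** For $l$ listed scenarios, a budget blow-up of order $\log l$ is sufficient and, unless P = NP, necessary for efficient algorithms (He and Kempe 2016; Chen et al. 2017; Kalimeris, Kaplun, and Singer 2019). The robust ratio of He and Kempe compares a set with each scenario's own optimum. We compare it with the smallest of these optima. Trading information for resources goes back to Bulow and Klemperer (1996). Akbarpour, Malladi, and Saberi (2018) use the idea for seeding when the network itself is unknown.

**Max-Min Submodular Optimization.** Ratio $1-1/e-\epsilon$ needs no blow-up when there are few objectives (Chekuri, Vondrák, and Zenklusen 2010; Udwani 2018). Spaeh and Miyauchi (2025) require $k=\Omega(\epsilon^{-3}l\log l)$, which is exponential in $d$ for a grid of hyperparameters.

The closest work is that of Adibi, Mokhtari, and Hassani (2022), on objectives that are convex in a vector and submodular in a set. They show that approximate saddle points are NP-hard to find in general. For the max-min problem they return the union of the sets produced in all iterations of a gradient method. Together with our Lemma 2, this would avoid exponential time, but it multiplies the budget by the number of iterations. Our overhead is additive and depends only on $d$ and $\epsilon$.

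**Rounding.** We start from the concave Poisson relaxation of coverage functions due to Dughmi, Roughgarden, and Yan (2011). Our rounding extends pipage rounding (Ageev and Sviridenko 2004) to a minimum over a convex family. For additive objectives, an overhead of about $d$ is familiar from the Shapley–Folkman lemma (Starr 1969). The difficulty here is that seeds overlap.

## 3 Preliminaries

A network is a directed graph $G=(V,E)$ with $n$ nodes, and the budget satisfies $1\le k\le n$. Unmarked norms are Euclidean norms or the corresponding operator norms.

### 3.1 Diffusion Models and Influence Functions

Each edge $e$ has a weight $w_e\in[0,1]$. Under **IC**, every edge is independently *live* with probability $w_e$. Under **LT**, every node $v$ independently makes at most one incoming edge live, choosing $(u,v)$ with probability $w_{uv}$. The spread $\sigma(S)$ is the expected number of nodes reachable from $S$ along live edges.

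Let $R_v$ be the random set of nodes that reach $v$, and let $\mu(R)=\sum_v\Pr[R_v=R]$. In both models the spread is a coverage function:
$$\sigma(S)=\sum_{R\subseteq V}\mu(R)\,\mathbf 1[R\cap S\ne\emptyset].\tag{1}$$
In particular, it is monotone, submodular and subadditive.

### 3.2 Robust Influence Maximization

Each edge has a feature vector $x_e\in[-1,1]^d$ and a known base weight $a_e>0$. For $\theta\in\Theta=[-B,B]^d$, its weight is
$$w_e(\theta)=a_e\,h(\theta^\top x_e).$$
We write $\sigma_\theta$ and $\mu_\theta$ accordingly. Earlier work takes $a_e=1$. Base weights let us normalize the weights entering a node, as LT requires. Our upper bounds allow arbitrary $x_e$, including concatenations of node features. Our lower bounds use edge features that need not have that form.

All links are assumed *smooth*, meaning positive and twice continuously differentiable on $[-Bd,Bd]$. We put $g=\ln h$ and let $K$ bound $|g'|$ and $|g''|$ on this interval. The link is *log-convex* if $g''\ge0$. The exponential link is log-convex with $K=1$. The logistic and probit links have $g'>0$ and $g''<0$.

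A network is *$\lambda$-bounded* if $\sum_u w_{uv}(\theta)\le\lambda$ for all $v$ and all $\theta\in\Theta$. Under LT, networks are 1-bounded by definition. We call a network *subcritical* if it is $\lambda$-bounded for a constant $\lambda<1$.

The usual benchmark and the *clairvoyant value* are
$$\mathrm{OPT}_k=\max_{|S|\le k}\min_{\theta\in\Theta}\sigma_\theta(S),\qquad \mathrm{CV}_k=\min_{\theta\in\Theta}\max_{|S|\le k}\sigma_\theta(S).$$
They satisfy $\mathrm{CV}_k\ge\mathrm{OPT}_k\ge k$.

### 3.3 Problem Statement and Hardness

Call a set $S$ *$\alpha$-competitive* if $\min_{\theta\in\Theta}\sigma_\theta(S)\ge\alpha\,\mathrm{CV}_k$.

**Problem 1.** Given a network, a budget $k$ and a ratio $\alpha$, find a small $\alpha$-competitive set.

Our lower bounds use *layered trees*. These are out-trees in which every node at depth $i-1$ has $b_i$ children, all edges into depth $i$ have the same weight $w_i(\theta)$, and $b_iw_i(\theta)\ge2$ throughout $\Theta$. The *yield* of such a tree is $Y(\theta)=\prod_i b_iw_i(\theta)$.

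**Lemma 1.** *On a disjoint union of layered trees, IC and LT coincide. In a tree of yield $Y(\theta)$, the root has spread at least $Y(\theta)$, and every node has spread at most $2Y(\theta)$.*

*Proof.* All in-degrees are at most one, so the models coincide. The expected number of nodes reached from a given node at least doubles from each level to the next. At the last level it is at most $Y(\theta)$, with equality for the root. ∎

**Theorem 1.** *Let $h=\exp$. For all $d\ge1$, $B>0$ and $\alpha>0$, there is a $\frac12$-bounded forest in which, for $k=1$, every $\alpha$-competitive set has at least $d+1$ nodes.*

*Proof.* Let $x^{(1)},\dots,x^{(d)}$ be the standard basis vectors, and let $x^{(0)}=-\frac1d(1,\dots,1)$. For $i=0,\dots,d$, take a layered tree of depth $\ell$ with branching $b=\lceil4e^{2B}\rceil$, base weight $a=e^{-B}/2$, and feature $x^{(i)}$ on every edge. Its yield is $Z\exp(\ell\,\theta^\top x^{(i)})$, where $Z=(ab)^\ell$.

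The origin is a convex combination of the $x^{(i)}$. Hence every $\theta$ has $\theta^\top x^{(i)}\ge0$ for some $i$, and $\mathrm{CV}_1\ge Z$.

A set $S$ of at most $d$ nodes misses some tree $i$. If $i=0$, set every coordinate of $\theta$ to $-B$. Otherwise set $\theta_i=B$ and the other coordinates to $-B/(2d)$. In both cases $\theta^\top x^{(j)}\le-B/(2d)$ for all $j\ne i$. Thus $\sigma_\theta(S)\le2dZe^{-\ell B/(2d)}$, which is below $\alpha Z$ for large $\ell$. ∎

## 4 Solution

In this section the model is LT and the link is log-convex. We describe SPARE in §4.1 and analyze it in §4.2. Running times count real arithmetic operations, evaluations of $h$, $g'$ and elementary functions, and coin flips.

### 4.1 Algorithm

SPARE first solves a relaxation. For $z\in\mathbb R_{\ge0}^V$, define
$$\Pi_\theta(z)=\sum_R\mu_\theta(R)\Big(1-e^{-\sum_{u\in R}z_u}\Big).$$
This function is concave in $z$, and we will see that it is convex in $\theta$. So a saddle point can be approximated efficiently.

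Rounding $z$ independently would be unsafe, because a node with small $z_u$ may be the only protection against part of $\Theta$. We instead use the following extensions of $\sigma_\theta$, for $\beta\in[\frac12,1)$ and $y\in[0,1]^V$:
$$F^\beta_\theta(y)=\sum_R\mu_\theta(R)\Big(1-\prod_{u\in R}(1-y_u)^\beta\Big),\qquad \Psi^\beta(y)=\min_{\theta\in\Theta}F^\beta_\theta(y).$$
By (1), $F^\beta_\theta(y)$ is the expected spread of a random set that contains each $u$ independently with probability $1-(1-y_u)^\beta$.

An exponent below one discounts fractional coordinates. This discount lets us reduce their number below $(d+1)/(1-\beta)$ while nearly preserving $\Psi^\beta(y)$ and $\|y\|_1$. Algorithm 1 starts with $\beta$ close to one and repeatedly doubles $1-\beta$.

> **Algorithm 1: SPARE**
> 1. $r\gets\lceil\log_2(1/\epsilon)\rceil$; $\ \zeta\gets\epsilon/(3r+3)$; $\ \beta_j\gets1-2^{-j}$ for $1\le j\le r$.
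> 2. Find $(\hat\theta,z)$ with duality gap at most $\zeta$ for $\Pi$ on $\Theta\times\{z\ge0:\|z\|_1\le k\}$.
> 3. $y_u\gets1-e^{-z_u}$ for all $u$.
> 4. For $j=r$ down to $1$:
>    - (a) $y\gets$ Sparsify$(y,\beta_j)$.
>    - (b) If $j>1$, set $y_u\gets1-(1-y_u)^{\beta_j/\beta_{j-1}}$ for all $u$.
> 5. Return $\{u:y_u>0\}$.

Algorithm 2 uses two polynomial bounds $M,\Lambda\ge1$, specified in §4.2. Put $\tau=\zeta/(4M^2)$ and $\delta=\tau/(16\Lambda)$, and define the regularized objective
$$H(\theta,y)=F^\beta_\theta(y)+\tau\|\theta\|^2+\tau\|y\|^2,\qquad\Phi(y)=\min_{\theta\in\Theta}H(\theta,y).$$
For the current $y$, let $\theta^*$ attain this minimum, and let $U=\{u:0<y_u<1\}$. Derivatives in $y$ are always taken in the coordinates of $U$. At the point $(\theta^*,y)$, put
$$\gamma=\nabla_yH,\qquad A=\nabla_y^2H,\qquad J=\nabla_y\nabla_\theta H\in\mathbb R^{d\times U}.$$
Each move preserves the budget and, up to a small error, the gradient of $H$ in $\theta$. These are $d+1$ linear constraints.

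> **Algorithm 2: Sparsify$(y,\beta)$**
> 1. Set every $y_u<\tau$ to $0$ and every $y_u>1-\tau$ to $1$.
> 2. If $|U|<(d+1)/(1-\beta)$, return $y$.
> 3. Compute estimates $\hat\gamma,\hat A,\hat J$, each with error at most $\delta^2$ in norm.
> 4. Among unit vectors $v\in\mathbb R^U$ with $\hat Jv=0$ and $\sum_uv_u=0$, maximize $v^\top\hat Av$ to within $\delta^2$. Choose the sign of $v$ so that $\hat\gamma^\top v\ge0$.
> 5. Set $y\gets y+\delta v$ and go to line 1.

### 4.2 Analysis

We reach Theorem 2 through five lemmas. The first is where the model and the link enter.

**Lemma 2.** *For every $S$, the function $\theta\mapsto\sigma_\theta(S)$ is convex. There is $M=\mathrm{poly}(n,d,B,K)$ that bounds $n$, $d$, $\|\theta\|$, $\|\nabla\sigma_\theta(S)\|$ and $\|\nabla^2\sigma_\theta(S)\|$ on $\Theta$. One live-edge sample gives unbiased estimates of $\sigma_\theta(S)$ and $\nabla\sigma_\theta(S)$, both of norm at most $M$.*

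*Proof.* Let $\mathcal P(S)$ consist of the simple paths, including those with no edges, that start in $S$ and contain no other node of $S$. Every node has at most one live incoming edge. So each reached node is the end of exactly one live path in $\mathcal P(S)$. The edges of a simple path have distinct heads and are therefore live independently. Hence
$$\sigma_\theta(S)=\sum_{P\in\mathcal P(S)}w_P(\theta),\qquad w_P(\theta)=\prod_{e\in P}w_e(\theta).\tag{2}$$
With $X_P=\sum_{e\in P}g'(\theta^\top x_e)\,x_e$, we have
$$\nabla w_P=w_PX_P,\qquad\nabla^2w_P=w_P\Big(X_PX_P^\top+\sum_{e\in P}g''(\theta^\top x_e)\,x_ex_e^\top\Big)\succeq0.$$
This proves convexity. The bounds follow from $\sum_Pw_P\le n$, $|P|\le n$ and $\|x_e\|\le\sqrt d$. For the estimates, sum $1$ and $X_P$, respectively, over the at most $n$ live paths in $\mathcal P(S)$. ∎

Both $\Pi_\theta(z)$ and $F^\beta_\theta(y)$ are expected spreads of random sets whose laws do not depend on $\theta$. So both are convex in $\theta$.

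We can now specify $\Lambda$. The function $F^\beta_\theta$ is multilinear in the inclusion probabilities $1-(1-y_u)^\beta$. Suppose $y_u\le1-\tau/2$ for all $u\in U$. By the chain rule, each partial derivative in $y$ of order at most three is a combination of at most eight expected spreads, with explicit coefficients of size $O(\tau^{-3})$. In these expectations, up to three nodes are forced into or out of the random set. Differentiating in $\theta$ replaces the spread by its gradient or Hessian. Hence some $\Lambda=\mathrm{poly}(M,1/\tau)$ bounds, on this region, the norms of all derivatives of $H$ of order at most two in $\theta$ and at most three in $y$.

We use one standard optimization result.

**Fact** (Nemirovski et al. 2009). *Let $\phi(\theta,z)$ be convex–concave on a product of compact convex sets that have diameter at most $C$ and admit efficient projections. Suppose unbiased gradient estimates of norm at most $C$ are available. With probability at least $1-p$, averaged stochastic gradient descent–ascent finds in $\mathrm{poly}(C,1/\zeta,\log(1/p))$ steps a pair $(\hat\theta,\hat z)$ whose duality gap $\max_z\phi(\hat\theta,z)-\min_\theta\phi(\theta,\hat z)$ is at most $\zeta$.*

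Convex minimization is a special case. Below, "efficiently" means in time $\mathrm{poly}(M,1/\epsilon,\log(1/p))$ with failure probability at most $p$.

**Lemma 3.** *Lines 2–3 of Algorithm 1 can be executed efficiently. They give $y$ with $\|y\|_1\le k$ and $\Psi^{\beta_r}(y)\ge(1-\epsilon)(1-1/e)\,\mathrm{CV}_k-\zeta$.*

*Proof.* Let $\mathbf S$ contain each $u$ independently with probability $1-e^{-z_u}$. Then
$$\partial_{z_u}\Pi_\theta(z)=\mathbb E[\sigma_\theta(\mathbf S\cup\{u\})-\sigma_\theta(\mathbf S)],\qquad\nabla_\theta\Pi_\theta(z)=\mathbb E[\nabla\sigma_\theta(\mathbf S)].$$
So Lemma 2 supplies the estimates that the Fact needs.

For any set $O$ with $|O|\le k$, equation (1) gives $\Pi_{\hat\theta}(\mathbf 1_O)\ge(1-1/e)\sigma_{\hat\theta}(O)$. Taking the best $O$ for $\hat\theta$ and using the duality gap, we get
$$\min_\theta\Pi_\theta(z)\ge(1-1/e)\,\mathrm{CV}_k-\zeta.$$
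Finally, $y_u\le z_u$. By concavity and $\Pi_\theta(0)=0$, we have $F^{\beta_r}_\theta(y)=\Pi_\theta(\beta_rz)\ge\beta_r\Pi_\theta(z)$, and $\beta_r\ge1-\epsilon$. ∎

Pipage rounding relies on a direction of nonnegative curvature that respects one linear constraint. The next lemma, which is the core of the analysis, finds such a direction under any $d+1$ constraints.

**Lemma 4.** *Let $\theta\in\Theta$ and $N=|U|\ge(d+1)/(1-\beta)$. Every subspace $W\subseteq\mathbb R^U$ of codimension at most $d+1$ contains a unit vector $v$ with $v^\top\nabla_y^2F^\beta_\theta(y)\,v\ge0$.*

*Proof.* Put $\xi_u=v_u/(1-y_u)$ and $q_R=\prod_{u\in R}(1-y_u)^\beta$. At $y+tv$, the product $q_R$ becomes $q_R\prod_{u\in R\cap U}(1-t\xi_u)^\beta$. Differentiating twice at $t=0$ gives
$$v^\top\nabla_y^2F^\beta_\theta(y)\,v=\sum_R\mu_\theta(R)\,q_R\Big[\beta\sum_{u\in R\cap U}\xi_u^2-\beta^2\Big(\sum_{u\in R\cap U}\xi_u\Big)^2\Big]=\beta\,\xi^\top(D-\beta\Gamma)\,\xi.$$
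Here $\Gamma=\sum_R\mu_\theta(R)\,q_R\,\mathbf 1_{R\cap U}\mathbf 1_{R\cap U}^\top$ is positive semidefinite, and $D$ is its diagonal part.

For $s>0$, let $D_s=D+sI$. The matrix $C_s=D_s^{-1/2}\Gamma D_s^{-1/2}$ is positive semidefinite and has trace at most $N$. The image of $W$ under the invertible map $v\mapsto D_s^{1/2}\xi$ has dimension at least $N-d-1\ge\beta N$.

The values $c^\top C_sc$, summed over an orthonormal basis of this image, total at most $N$. So one basis vector $c$ has $c^\top C_sc\le1/\beta$. Its preimage, scaled to a unit vector of $W$, satisfies $\beta\,\xi^\top\Gamma\xi\le\xi^\top D_s\,\xi$. Let $s\to0$ and pass to a convergent subsequence. ∎

Lemma 4 concerns a fixed $\theta$. We next show that a move still gains after the adversary changes $\theta$ in response.

**Lemma 5.** *If the estimates in line 3 of Algorithm 2 are accurate, then line 5 keeps $y$ in $[0,1]^V$, preserves $\|y\|_1$, and increases $\Phi$ by at least $\tau\delta^2/2$.*

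*Proof.* Let $y'=y+\delta v$. The coordinates in $U$ lie in $[\tau,1-\tau]$ and move by at most $\delta\le\tau/16$. So $y'$ is feasible, and the bound $\Lambda$ holds along the segment. Since $\sum_uv_u=0$, the $\ell_1$ norm is unchanged.

Apply Lemma 4 at $\theta^*$ to the subspace in line 4. Because of the term $\tau\|y\|^2$, some unit vector $v_0$ in that subspace has $v_0^\top Av_0\ge2\tau$. The chosen vector therefore satisfies
$$v^\top Av\ge2\tau-3\delta^2,\qquad\gamma^\top v\ge-\delta^2,\qquad\|Jv\|\le\delta^2.$$
Taylor's theorem gives
$$H(\theta^*,y')\ge\Phi(y)-\delta^3+\tau\delta^2-\tfrac32\delta^4-\tfrac16\Lambda\delta^3\ge\Phi(y)+\tau\delta^2-4\Lambda\delta^3=\Phi(y)+\tfrac34\tau\delta^2.$$
It also shows that $\Delta=\nabla_\theta H(\theta^*,y')-\nabla_\theta H(\theta^*,y)$ satisfies
$$\|\Delta\|\le\delta\|Jv\|+\tfrac12\Lambda\delta^2\le2\Lambda\delta^2.$$

Now take any $\theta\in\Theta$. Optimality of $\theta^*$ gives $\nabla_\theta H(\theta^*,y)^\top(\theta-\theta^*)\ge0$. Since $H(\cdot,y')$ is a convex function plus $\tau\|\theta\|^2$,
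$$H(\theta,y')\ge H(\theta^*,y')+\Delta^\top(\theta-\theta^*)+\tau\|\theta-\theta^*\|^2\ge H(\theta^*,y')-\frac{\|\Delta\|^2}{4\tau}.$$
The subtracted term is at most $\Lambda^2\delta^4/\tau=\tau\delta^2/256$, which proves the claim. ∎

**Lemma 6.** *Sparsify$(y,\beta)$ can be executed efficiently. Its output $y'$ has fewer than $(d+1)/(1-\beta)$ fractional coordinates, and*
$$\|y'\|_1\le\|y\|_1+\zeta,\qquad\Psi^\beta(y')\ge\Psi^\beta(y)-\zeta.$$

*Proof.* Integral coordinates never change, so line 1 alters each coordinate at most once. Raising a coordinate to 1 adds at most $\tau$ to $\|y\|_1$ and does not lower $\Phi$. Lowering one to 0 changes its inclusion probability by at most $\tau$, so it lowers $\Phi$ by at most $(n+1)\tau$.

In total, $\|y\|_1$ rises by at most $n\tau\le\zeta$, and by Lemma 5, $\Phi$ falls by at most $2M^2\tau=\zeta/2$. We also have $0\le\Phi-\Psi^\beta\le\tau(M^2+n)\le\zeta/2$. This proves both inequalities. Since $0\le\Phi\le n+1$, there are at most $2(n+2)/(\tau\delta^2)$ moves.

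It remains to implement line 3. Strong convexity gives $H(\theta,y)-\Phi(y)\ge\tau\|\theta-\theta^*\|^2$. The Fact therefore yields, efficiently, a point $\tilde\theta$ within distance $\delta^2/(2\Lambda)$ of $\theta^*$. Replacing $\theta^*$ by $\tilde\theta$ changes each of $\gamma,A,J$ by at most $\delta^2/2$.

Apart from known regularization terms, the entries at $\tilde\theta$ are explicit combinations of expected spreads and expected gradients. By Lemma 2 and Hoeffding's inequality, polynomially many samples bring the remaining error below $\delta^2/2$. Line 4 is an approximate eigenvector computation on a known subspace. ∎

**Theorem 2.** *Consider LT with a smooth log-convex link, and let $\epsilon\in(0,\frac12]$. With probability at least $1-p$, SPARE stops in time $\mathrm{poly}(n,d,B,K,1/\epsilon,\log(1/p))$ and returns a set $S$ with*
$$|S|\le k+(d+1)\lceil\log_2(2/\epsilon)\rceil,\qquad\min_{\theta\in\Theta}\sigma_\theta(S)\ge(1-1/e-\epsilon)\,\mathrm{CV}_k.$$

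*Proof.* There are polynomially many randomized subroutine calls. Divide the failure probability among them, and assume that all succeed.

*Spread.* Line 4(b) leaves all inclusion probabilities unchanged. So $\Psi^{\beta_{j-1}}$ after that line equals $\Psi^{\beta_j}$ before it. The output contains every realization of the final random set. Lemmas 3 and 6 therefore give
$$\min_\theta\sigma_\theta(S)\ge(1-\epsilon)(1-1/e)\,\mathrm{CV}_k-(r+1)\zeta.$$
The claim follows because $(r+1)\zeta=\epsilon/3\le(\epsilon/e)\,\mathrm{CV}_k$.

*Size.* In line 4(b), let $\rho=\beta_j/\beta_{j-1}$, so that $\rho-1\le2^{1-j}$. Integral coordinates stay fixed. A fractional coordinate with $1-y_u=s$ grows by
$$s-s^\rho\le(\rho-1)\,s\ln(1/s)\le(\rho-1)/e<2^{-j}.$$
There are fewer than $(d+1)2^j$ fractional coordinates, so the line adds less than $d+1$ to $\|y\|_1$. At the end,
$$\|y\|_1\le k+r\zeta+(r-1)(d+1),$$
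and at most $2(d+1)-1$ coordinates are fractional. As $r\zeta\le1$, we obtain $|S|\le k+(r+1)(d+1)$. ∎

When the budget is large enough, the overhead can be paid out of it.

**Corollary 1.** *In the setting of Theorem 2, suppose $k\ge\epsilon^{-1}(d+1)\lceil\log_2(2/\epsilon)\rceil$. Then a $(1-1/e-2\epsilon)$-competitive set of at most $k$ seeds can be found efficiently. In particular, $\mathrm{OPT}_k\ge(1-1/e-2\epsilon)\,\mathrm{CV}_k$.*

*Proof.* Run SPARE with budget $k'=k-(d+1)\lceil\log_2(2/\epsilon)\rceil\ge(1-\epsilon)k$. By submodularity, for each $\theta$ an optimal set of size $k$ has a subset of size $k'$ with at least a $k'/k$ share of its spread. Hence $\mathrm{CV}_{k'}\ge(1-\epsilon)\mathrm{CV}_k$. ∎

**Remarks.**

**(1)** An edgeless network needs $\alpha k$ seeds. So for LT with the exponential link and any fixed $\alpha\in(0,1-1/e)$, Theorems 1 and 2 show that the worst-case answer to Problem 1 is $\Theta(k+d)$.

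**(2)** The analysis uses only (1), the bounds $1\le\mathrm{CV}_k$ and $\sigma_\theta\le n$, and the conclusions of Lemma 2. It applies to any family of coverage functions with these properties. The cube can be replaced by any compact convex subset that admits efficient projections.

**(3)** Lemma 2 fails under IC. A node with two seeded in-neighbors, each of weight $w=ae^\theta$, is reached with probability $2w-w^2$. This is strictly concave in $\theta$ when $w>\frac12$.

## 5 Sensitivity to the Link Function

We now allow links that are not log-convex, and both diffusion models. This includes IC with the logistic link, the combination used in the experiments of Saha et al. On subcritical networks we determine the number of seeds up to constant factors. The upper bound is an existence statement.

**Theorem 3.** *Fix $d$, $B$, $\lambda\in(0,1)$ and a smooth link. The following hold under both IC and LT, with constants that depend on these parameters.*

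*(a) For fixed $\epsilon\in(0,1)$, every $\lambda$-bounded network has a $(1-\epsilon)$-competitive set of size $O(k\log^{d/2}(2n/k))$.*

*(b) Suppose $g'>0$ and $g''<0$ on $[-B,B]$, as for the logistic and probit links. Whenever $n/k$ is large enough, there is a $\lambda$-bounded forest with at most $n$ nodes in which every $\alpha$-competitive set has size $\Omega(\alpha k\log^{d/2}(n/k))$.*

*Proof of (a).* We cut $\Theta$ into cells on which the spread is nearly convex, and apply Helly's theorem in each. The last step parallels the use of Carathéodory's theorem by Buchheim and Kurtz (2017) for linear objectives. Let
$$c_\lambda=\lambda-1-\ln\lambda>0,\qquad L=\lceil c_\lambda^{-1}\ln(n/(\epsilon k))\rceil.$$

**Truncation under LT.** Let $\sigma^L_\theta(S)$ be the sum (2) restricted to paths with fewer than $L$ edges. A live simple path with $L$ edges ends at a given node with probability at most $\lambda^L\le e^{-c_\lambda L}$.

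**Truncation under IC.** For a node $v$, let $\omega$ be the set of live edges entering nodes of $R_v$. It determines $R_v$, and $|R_v|\le|\omega|+1$. The probability of a given outcome $\omega$ is
$$\prod_{e\in\omega}w_e(\theta)\prod_{e\notin\omega,\ \mathrm{head}(e)\in R_v}(1-w_e(\theta)).\tag{3}$$
Let $\sigma^L_\theta(S)$ be the sum of (3) over all $v$ and $\omega$ with $|\omega|<L$ and $R_v\cap S\ne\emptyset$.

Explore backward from $v$. Let $X$ count the live edges entering the first $L$ explored nodes, or all explored nodes if there are fewer. Then $|\omega|\ge L$ implies $X\ge L$: either the exploration has finished, or it has found $L$ nodes besides $v$. Given the past, each explored node contributes a sum of independent Bernoulli variables with total mean at most $\lambda$. Thus $\mathbb E[\lambda^{-X}]\le e^{(1-\lambda)L}$, and Markov's inequality gives $\Pr[|\omega|\ge L]\le e^{-c_\lambda L}$.

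In both models, then,
$$\sigma_\theta(S)-\epsilon k\le\sigma^L_\theta(S)\le\sigma_\theta(S).$$

**Local convexity.** Direct differentiation gives
$$\|\nabla^2\ln w_e\|\le Kd,\qquad\|\nabla^2\ln(1-w_e)\|\le\frac{d(K+2K^2)}{(1-\lambda)^2}\,w_e.$$
Each term of $\sigma^L_\theta(S)$ has fewer than $L$ factors $w_e$. The weights in its factors $1-w_e$, if any, sum to at most $\lambda L$. So the logarithm of each term has a Hessian of norm at most $2CL$, for a constant $C>0$.

Cut $\Theta$ into $O(L^{d/2})$ cubes $Q$, with centers $\theta_Q$, such that $CL\|\theta-\theta_Q\|^2\le\epsilon$ on $Q$. On $Q$ define
$$f_\theta(S)=\exp\big(CL\|\theta-\theta_Q\|^2-\epsilon\big)\,\sigma^L_\theta(S).$$
This is a sum of log-convex functions of $\theta$, so it is convex. It lies between $e^{-\epsilon}\sigma^L_\theta(S)$ and $\sigma_\theta(S)$.

**Choosing the seeds.** Let $\nu=e^{-\epsilon}(1-\epsilon)\mathrm{CV}_k$. Since $\mathrm{CV}_k\ge k$, for every $\theta\in Q$ there is a set $O$ with $|O|\le k$ and $f_\theta(O)\ge\nu$. So the finitely many convex sets $\{\theta\in Q:f_\theta(O)<\nu\}$, indexed by $|O|\le k$, have empty intersection. By Helly's theorem, at most $d+1$ of them already have empty intersection.

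The union of the corresponding sets $O$ has spread at least $\nu\ge(1-2\epsilon)\mathrm{CV}_k$ throughout $Q$. Take the union over all cubes, and replace $\epsilon$ by $\epsilon/2$. ∎

*Proof of (b).* We build trees whose yields peak in different regions of width about $1/\sqrt L$, for a large integer $L$. Choose $c>0$ with $g''\le-c$ on $[-B,B]$. For $i\in\{0,\dots,L\}$, let
$$\phi_i(s)=i\,g(s)+(L-i)\,g(-s),$$
and let $s_i$ maximize $\phi_i$ on $[-B,B]$. Since $\phi_i''\le-cL$,
$$\phi_i(s)\le\phi_i(s_i)-\tfrac12cL(s-s_i)^2.\tag{4}$$

Fix $s\in[-B,B]$. As $i$ runs from $0$ to $L$, the derivative $\phi_i'(s)$ goes from negative to positive in steps of at most $2K$. So some $i$ has $|\phi_i'(s)|\le K$. For that $i$, strong concavity gives
$$\phi_i(s)\ge\phi_i(s_i)-K^2/(2cL).\tag{5}$$

**The network.** Fix a base weight $a$ with $a\,h(B)\le\lambda$; one may take $a=1$ when $h(B)\le\lambda$. Let $b=\lceil2/(a\,h(-B))\rceil$. For each $\mathbf i\in\{0,\dots,L\}^d$, take a layered tree of depth $dL$ with branching $b$. For each coordinate $j$, give $i_j$ of its levels the $j$-th basis vector as their feature, and give $L-i_j$ levels the negative of that vector.

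The yield of this tree is $(ab)^{dL}\exp\big(\sum_j\phi_{i_j}(\theta_j)\big)$. Its maximum over $\Theta$ lies between $2$ and $Z=(ab\,h(B))^{dL}$. Multiply the branching of the last level by an integer at most $Z$, so that the maximum yield lies in $[Z,2Z]$.

The network consists of $k$ copies of every tree. It has $k\,e^{O(L)}$ nodes, so we can take $L=\Theta(\log(n/k))$.

**The clairvoyant planner.** Given $\theta$, choose each $i_j$ by (5) with $s=\theta_j$, and seed the roots of the $k$ copies of that tree. For large $L$,
$$\mathrm{CV}_k\ge kZe^{-dK^2/(2cL)}\ge kZ/2.$$

**A fixed set.** Draw $\theta$ uniformly from $\Theta$. By (4) and the Gaussian integral, every tree has expected yield at most $2Z\,(\pi/(2cB^2L))^{d/2}$. By Lemma 1 and subadditivity, every set $S$ satisfies
$$\min_\theta\sigma_\theta(S)\le\mathbb E_\theta\,\sigma_\theta(S)\le4Z\,|S|\Big(\frac{\pi}{2cB^2L}\Big)^{d/2}.$$
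If $S$ is $\alpha$-competitive, it follows that $|S|\ge\frac{\alpha k}{8}\,(2cB^2L/\pi)^{d/2}$. ∎

## 6 Conclusion

We measured the cost of an unknown hyperparameter in seeds. Under LT with a smooth log-convex link, $O(d\log(1/\epsilon))$ extra seeds recover a $1-1/e-\epsilon$ fraction of the clairvoyant value, in time polynomial in $d$. With the logistic or probit link on subcritical networks, for a fixed hyperparameter space, the worst-case cost is a factor $\Theta(\log^{d/2}(2n/k))$.

SPARE can be run on each snapshot of an evolving network, but its running time is a polynomial of high degree. It remains open whether its guarantee can be maintained with sublinear update time, and whether the factor $\log(1/\epsilon)$ in the overhead is needed.
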